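# Recovering Unobserved Networks under Correlated Shocks and Latent Homophily: Optimal Rates and the Value of Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outcomes can move together because individuals influence each other, because their shocks are correlated, or because individuals with similar shocks tend to link. We determine when the network of influence can be recovered from outcomes and characteristics alone, without link data or instruments. Each of $N$ individuals forms about $d$ directed links among $m$ potential partners and is observed for $T$ periods. Shocks are idiosyncratic noise plus an arbitrary array of bounded mean square, on which link probabilities may depend. Let $h\in[0,1]$ measure the variation in link probabilities that characteristics leave unexplained. For $d\gtrsim\ln N$ and $m$ at least a fixed power of $N$, one linear program recovers every link and its direction once

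$$\min\{T,m\}\gtrsim d^3\ln N+h\,d^4 .$$

This is optimal up to a constant when $h\le 1/\ln N$, and up to a factor $\ln N$ otherwise. A panel of length $d^3\ln N$ is needed even with independent shocks. So correlated shocks do not change the order of the required panel length, latent homophily does, and characteristics remove that cost.

**Keywords:** Networks, correlated effects, homophily, minimax rates
**JEL Codes:** C31, C33, D85

## 1 Introduction

Researchers who do not observe a network often infer it from co-movement in outcomes. But two individuals may co-move without influencing each other. They may face correlated shocks (Manski, 1993), and the traits behind those shocks may also determine who links with whom (Shalizi and Thomas, 2011). These problems are hard when the network is known. When it is unknown, any pair of correlated shocks can pass for a link.

Marray (2025) proposes combining the covariance of outcomes with a model in which links form at random, at rates that depend on observed characteristics. He uses this to ask whether English parishes rose together during the Swing riots or merely responded to similar conditions. His estimator assumes independent, homoskedastic shocks, and characteristics enter through a prior. This leaves two questions. Can influence be told apart from common conditions that the researcher does not observe? And how much do characteristics help?

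Here, we answer both. Randomness in link formation identifies the network with no model for the correlation of shocks. We allow any number of factors, spatial and serial dependence, feedback cycles, reciprocated links, and link probabilities that depend on the unobserved shocks.

Our main result is a rate with matching lower bounds. Exact recovery requires the panel length $T$ and the number of potential partners $m$ both to reach the order $d^3\ln N+hd^4$, up to the logarithmic gaps stated in Section 3. The bound on $m$ concerns identification: below it, even the population covariance matrix does not reveal the network. The term $hd^4$ is the cost of latent homophily, and characteristics are valuable because they lower $h$.

The estimator rests on an asymmetry. To estimate the effect of $j$ on others, use a third individual's outcome as an instrument for $j$'s outcome. The individuals who influence $j$ are a random sample of her potential partners, so together they form a valid instrument. We do not know who they are. But $j$'s followers are also a random sample, so every instrument, valid or not, finds at least the true total effect on them. An invalid instrument can only add spurious effects. We therefore choose the instruments that minimise estimated influence, which is a convex problem.

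We contribute to the econometrics of unobserved networks. Manresa (2013), Rose (2018) and De Paula et al. (2024) recover links from variation in observed exogenous covariates. Battaglini et al. (2021) and Marray (2025) use the covariance of outcomes with independent errors, and Griffith and Peng (2024) allow for latent factors. Souza (2014) uses a random network model to estimate network effects from many groups. In statistics, equal error variances identify acyclic graphs (Peters and Bühlmann, 2014), with optimal rates in Gao et al. (2022), and generically identify some classes of cyclic graphs (Drton et al., 2023). Chandrasekaran et al. (2012) and Frot et al. (2019) allow confounding of low rank. We use none of these sources of identification. To our knowledge, both the upper and the lower bounds are new.

Several ingredients come from earlier work. Friends of friends are standard instruments when the network is known (Bramoullé et al., 2009). Jochmans (2023) uses networks that leave out an individual's own links. Graham (2008) combines random assignment with variance restrictions. Our demeaning is an instance of the recentring of Borusyak and Hull (2023), and our weighting matrix is a form of spectral deconfounding (Ćevid et al., 2020). Reading direction from patterns of marginal independence goes back to Pearl and Wermuth (1994). Minimising a response under a linear normalisation resembles the method of Spielman et al. (2012).

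**Outline** Section 2 gives the model. Section 3 defines the estimator and states the bounds. Section 4 applies them to the value of characteristics. Proofs are in the appendix.

## 2 Setup

A researcher observes outcomes $y_{it}$ for $i=1,\dots,N$ and $t=1,\dots,T$. They satisfy

$$y_{it}=\sum_j G_{ij}y_{jt}+f_{it}+\xi_{it},\qquad G_{ij}=w_{ij}A_{ij}. \tag{1}$$

The binary matrix $A$ has zero diagonal. If $A_{ij}=1$, we call $j$ a *source* of $i$, and $i$ a *follower* of $j$. The indicator of a *one-way* link is $U_{ij}=A_{ij}(1-A_{ji})$. Write

$$\eta_{ij}=P(A_{ij}=1),\qquad \eta^\circ_{ij}=P(U_{ij}=1).$$

Only $A$ and $\xi$ are random. The intensities $w$, the array $f$ and the link probabilities are unknown parameters, and may be related to one another in any way. In particular, we may condition on latent traits that drive both shocks and link probabilities.

Fix a constant $\kappa\ge1$ and put $p=\kappa d/m$. The researcher knows the bounds $\kappa,d,m,h$ in the following assumptions.

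**Assumption 1. Link formation.** The pairs $(A_{ij},A_{ji})$, $i<j$, are independent. Each $j$ has a known consideration set $\mathcal C_j$ of at most $m$ other individuals, with $i\in\mathcal C_j$ if and only if $j\in\mathcal C_i$. We have $\eta_{ij}=0$ for $i\notin\mathcal C_j$, and

$$\eta_{ij}\le p,\qquad \sum_j\eta^\circ_{ij}\ge d .$$

A consideration set may be a village, a geographic neighbourhood, or everyone. Some lower bound on linking is unavoidable, since correlated shocks can reproduce any well-conditioned covariance matrix with $G=0$. Our results find the network given that individuals interact. They do not test whether they do.

**Assumption 2. Characteristics.** Observed characteristics divide each $\mathcal C_j$ into at most $d^2$ known cells, each with at least $d$ members. After cell means are subtracted, each of the vectors $(\eta^\circ_{jk})_{k\in\mathcal C_j}$ and $(\eta_{kj})_{k\in\mathcal C_j}$ has sum of squares at most $h\,mp^2$.

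Cells may depend on $j$, as distance bands do. If link probabilities are constant on cells, as in the block model of Marray (2025), then $h=0$. Taking $h=1$ places no further restriction on them, and so allows any pattern of latent homophily.

**Assumption 3. Intensities.** We have $1/(\kappa d)\le w_{ij}\le\kappa/d$. The row and column sums of $\sum_{s\ge0}(EG)^s$ are at most $\kappa$.

Thus social multipliers are bounded. Under the conditions below, $G$ has spectral radius less than one with high probability. When it does not, outcomes may be defined arbitrarily.

**Assumption 4. Shocks.** For every $i$, $T^{-1}\sum_t f_{it}^2\le\kappa$. The $\xi_{it}$ are independent of each other and of $A$. They have mean zero, variance at least $1/\kappa$, and sub-Gaussian norm at most $\kappa$.

The array $f$ can contain fixed effects, omitted covariates, and any number of strong or weak factors. It can even be the outcome of a second, unrelated network. Conditioning on $f$ also covers Gaussian shocks with any covariance matrix whose diagonal is bounded and whose eigenvalues are bounded away from zero.

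## 3 Estimation

### 3.1 Objective function

Choose an accuracy $\delta>0$ and set

$$n=\frac{d^3\ln N+hd^4}{\delta^2},\qquad \theta=\frac nm,\qquad \tau=\frac{\delta}{d\ln N}.$$

Let $\phi(x)=\max\{-\tau,\min\{x,\tau\}\}$ and $Y_i=T^{-1/2}(y_{i1},\dots,y_{iT})'$. For each $j$ and $k\in\mathcal C_j$, let $X^j_k$ be $Y_k$ minus the mean of $Y$ over the cell of $\mathcal C_j$ containing $k$. For $i,k\in\mathcal C_j$, define

$$W^j=\Big(I_T+\theta\sum_{l\in\mathcal C_j}X^j_lX^{j\prime}_l\Big)^{-1},\qquad b^j_k=Y_j'W^jX^j_k,\qquad \Phi^j_{ik}=\phi\big(X_i^{j\prime}W^jX^j_k\big). \tag{2}$$

The matrix $W^j$ downweights movements shared by many individuals. Clipping limits the effect of movements shared by a few. With $k$ as an instrument for $j$, $b^j_k$ is the first stage and $\Phi^j_{ik}$ is the reduced form for $i$.

The estimator has two tuning constants, $D$ and $s_0$. Call $k$ *admissible* for $j$ if it belongs to $\mathcal K_j=\{k\in\mathcal C_j:|b^j_k|\le D/d\}$. Consider instrument weights $(a_{jk})_{k\in\mathcal C_j}$ satisfying

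$$a_{jk}\ge0,\qquad \sum_{k\in\mathcal K_j}a_{jk}b^j_k=1\quad\text{for every }j. \tag{3}$$

They give the instrumental variables estimate of the effect of $j$ on $i$,

$$R_{ij}(a)=\sum_{k\in\mathcal K_j}a_{jk}\Phi^j_{ik}.$$

Put $\lambda=1/(2\kappa d)$ and $\mu=s_0\lambda/4$. Over weights satisfying (3) and scales $z\in\mathbb R^N$, we minimise

$$F(a,z)=\max_{B}\ \sum_j\sum_{i\in\mathcal C_j}\Big\{B_{ij}\big(R_{ij}(a)-\lambda\big)+\mu\,\big|a_{ij}-z_iB_{ij}(1-B_{ji})\big|\Big\}, \tag{4}$$

where $B$ ranges over binary matrices. The first term adds up estimated influence in excess of $\lambda$. The second asks that each individual's instruments be her estimated one-way sources, equally weighted. Given a minimiser $(\hat a,\hat z)$, set

$$\hat A_{ij}=\mathbf 1\{R_{ij}(\hat a)>\lambda\},\qquad \hat G_{ij}=\hat A_{ij}R_{ij}(\hat a), \tag{5}$$

with both equal to zero for $i\notin\mathcal C_j$.

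### 3.2 Theoretical properties

We use the conditions

$$d\ge\frac{\ln N}{\delta^2},\qquad T\ge n,\qquad m\ge\frac n\delta\cdot\frac{\ln N}{\ln d}. \tag{6}$$

First, we make the asymmetry from the introduction precise.

**Proposition 1.** *There are positive constants $\delta_0,D,s_0,C$, depending only on $\kappa$, with the following property. Make Assumptions 1–4, and suppose that (6) holds with $\delta\le\delta_0$. Then, with probability at least $1-N^{-2}$, all in- and out-degrees are at most $3\kappa d$, the row and column sums of $\sum_sG^s$ are at most $2\kappa$, and the following hold for every $j$.*

1. *(Relevance.) $s_j:=\sum_{k\in\mathcal K_j}U_{jk}b^j_k\ge s_0$.*
2. *(Validity.) For every $i\in\mathcal C_j$,*
$$\Big|\sum_{k\in\mathcal K_j}U_{jk}\Phi^j_{ik}-s_jG_{ij}\Big|\le\frac{C\delta}d .$$
3. *(No instrument hides the followers.) For every $k\in\mathcal K_j$,*
$$E_{jk}:=\sum_{i\in\mathcal C_j}A_{ij}\Phi^j_{ik}-b^j_k\sum_iG_{ij}\ge-\frac{C\delta}d .$$
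*If $U_{jk}=1$, then also $E_{jk}\le C\delta/d$.*

These inequalities force the program to select exactly the one-way sources as instruments.

**Theorem 1.** *In the setting of Proposition 1, with $\delta_0$ small enough, the following holds with probability at least $1-N^{-2}$. The minimiser of (4) is unique,*

$$\hat A=A,\qquad\text{and}\qquad \max_{i,j}|\hat G_{ij}-G_{ij}|\le\frac{C\delta}{d}.$$

*Moreover, all absolute row and column sums of $(I-\hat G)^{-1}-(I-G)^{-1}$ are at most $C\delta$. Here $C$ depends only on $\kappa$.*

A fixed $\delta$ suffices to recover the links. Letting $\delta\to0$ also gives uniformly consistent estimates of social multipliers and Katz–Bonacich centralities.

Next, we show that no estimator does much better, whatever its computational cost.

**Theorem 2.** *Let $\kappa\ge16$. There are absolute constants $c,K>0$ with the following property. Suppose that $d\ge K\ln N$, that $m$ is an integer with $Kd\le m<N$, and that*

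$$\min\{T,m\}\le c\Big(d^3\ln N+\min\Big\{h,\frac1{\ln N}\Big\}\,d^4\Big). \tag{7}$$

*Then there are consideration sets and cells for which every estimator has $P(\hat A=A)\le3/4$ under some process satisfying Assumptions 1–4.*

*If $T\le cd^3\ln N$, this holds for a process with $f=0$, standard normal $\xi$, and known intensities and link probabilities.*

The proof explains each part of the rate. Reversing a link changes about $d$ entries of the precision matrix by about $d^{-2}$ each. One period therefore carries information $d^{-3}$ about the link's direction. Latent homophily can imitate these entries, leaving information $d^{-4}$. Finally, $m$ plays the same role as $T$ because correlated shocks can imitate sampling error. A sample covariance matrix from $100m$ periods is itself a permitted population covariance matrix.

Marray (2025) takes links larger than a multiple of $\sqrt{\ln N/T}$ to be detectable, which here means $T\gtrsim d^2\ln N$. By Theorem 2, learning directions takes a further factor $d$, even with independent shocks.

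### 3.3 Implementation

The maximum in (4) separates over unordered pairs. For each pair there are four values of $(B_{ij},B_{ji})$ and two absolute values, so its contribution is a maximum of sixteen affine functions. One slack variable per pair turns (4) into a linear program with $O(Nm)$ variables and constraints. The estimator therefore runs in polynomial time.

**Algorithm 1** Least-influence estimator

1. For each $j$, demean outcomes within the cells of $\mathcal C_j$ and compute (2).
2. Minimise (4) subject to (3).
3. Return (5).

## 4 Application: the value of characteristics

When consideration sets are not too small, the two theorems combine into one rate.

**Corollary 1.** *Fix $\kappa\ge16$ and $\alpha\in(0,1)$. There is a constant $K'=K'(\kappa,\alpha)$ such that the following holds whenever $d\ge K'\ln N$ and $\max\{N^\alpha,K'd\}\le m<N$. If*

$$\min\{T,m\}\ge K'\,(d^3\ln N+hd^4),$$

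*then Algorithm 1 with $\delta=\delta_0$ recovers $A$ with probability at least $1-N^{-2}$ under every process satisfying Assumptions 1–4. This condition is optimal up to a constant if $h\le1/\ln N$, and up to a factor $O(\ln N)$ for every $h$.*

The two extreme cases are as follows.

| Role of characteristics | Required panel length | Largest recoverable $d$ when $m=N-1$ and $T$ is unlimited |
|---|---|---|
| They explain link probabilities ($h=0$) | of order $d^3\ln N$ | of order $(N/\ln N)^{1/3}$ |
| They explain nothing ($h=1$) | between $d^4/\ln N$ and $d^4$ | between $N^{1/4}$ and $(N\ln N)^{1/4}$ |

So characteristics shorten the required panel by a factor $d$, up to logarithms. They also make recoverable some networks for which no panel would otherwise be long enough.

Coarse characteristics deliver the whole gain, since there is no further improvement once $h\le(\ln N)/d$. For example, suppose that $\eta^\circ_{jk}/p$ and $\eta_{kj}/p$ are Lipschitz in the quantile of $k$'s distance from $j$. Then $M$ equally populated distance bands give $h=O(M^{-2})$, and about $\sqrt{d/\ln N}$ bands suffice.

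## 5 Conclusion

Random link formation separates influence from correlated shocks and homophily, even when no link is observed. A linear program does so at the optimal rate, up to the gaps below, and that rate measures what characteristics are worth.

Two logarithmic gaps remain. One arises for $h>1/\ln N$. The other is the factor $\ln N/\ln d$ in (6), which matters only when $m$ is smaller than every power of $N$. Our assumptions exclude bounded degrees, purely undirected networks, and intensities normalised by realised rather than expected degree. We have not optimised constants, and make no claim about panels as short as the Swing riots data.

# Appendix

## A1 Standard inequalities

Write $L=\ln N$ and $\ell=L/\ln d$. Since $e\le d\le N$, we have $1\le\ell\le L$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Lemma 1.** *Let $I_k$ be independent Bernoulli variables with means $\pi_k$. Each of the following holds with probability at least $1-3N^{-5}$.*

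*(a) If $x_k\in[0,M]$ is a function of $I_1,\dots,I_{k-1}$, then $\sum I_kx_k\le2\sum\pi_kx_k+5ML$.*

*(b) If the $x_k\in[-M,M]$ are fixed, then $|\sum(I_k-\pi_k)x_k|\le C\sqrt{L\sum\pi_kx_k^2}+CML$.*

*(c) If the $x_k\in[0,M]$ are fixed and $\sum\pi_kx_k\le Md^{-1/2}$, then $\sum I_kx_k\le10M\ell$.*

*Proof.* Take $M=1$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_{l\le k}(I_l-2\pi_l)x_l$ is a supermartingale. Markov's inequality gives (a). Part (b) is Bernstein's inequality. For (c), $E\,d^{\frac12\sum I_kx_k}\le\exp(\sqrt d\sum\pi_kx_k)\le e$, and $d^{-5\ell}=N^{-5}$. □

Besides Pinsker's inequality and standard sub-Gaussian tail bounds, we use the following facts.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). If $x$ has independent centred entries with sub-Gaussian norm at most $\kappa$, then
$$P(|x'Mx-Ex'Mx|>s)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\kappa^4\|M\|_F^2},\frac{s}{\kappa^2\|M\|}\Big\}\Big).$$
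- **Gaussian matrices** (Davidson and Szarek, 2001). For $r\le T$, the singular values of a $T\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt T$ with probability at least $1-2e^{-s^2/2}$.
- **Fano.** If a law is drawn uniformly from $P_1,\dots,P_M$, then it is identified with probability at most $(\max_i\mathrm{KL}(P_i\|P_0)+\ln2)/\ln M$, for any $P_0$.
- **Gaussian divergence.** If $\Sigma_1,\Sigma_2$ have eigenvalues in $[1/4,4]$, then the divergence between the centred normal laws is at most $C\|\Sigma_1-\Sigma_2\|_F^2$, and at most $C\|\Sigma_1^{-1}-\Sigma_2^{-1}\|_F^2$.

## A2 Proofs

### A2.1 Proposition 1

Constants $C,c$, and those in $O(\cdot)$, depend only on $\kappa$. We take $\delta_0$ small relative to them, which also makes $d$ and $N$ large. Condition (6) gives

$$\theta\ell\le\delta,\quad \frac Ld\le\delta^2,\quad \tau L=\frac\delta d,\quad \frac dn\le\tau^2L,\quad d\sqrt{\frac hn}\le\frac\delta d,\quad p\le\frac\delta d. \tag{8}$$

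We apply concentration inequalities $O(N^2)$ times in total, each with failure probability $O(N^{-5})$. So all of them hold with probability at least $1-N^{-2}$. Whenever we condition, the earlier bounds that we need are determined by the conditioning variables.

**Step 1. Degrees and multipliers.** By Lemma 1(a) and (b), all degrees are at most $3\kappa d$, and everyone has at least $d/2$ one-way sources.

Let $\zeta=\sum_s(EG)^s\mathbf 1$. Its entries lie in $[1,\kappa]$, and $(EG)\zeta=\zeta-\mathbf 1$. By Lemma 1(b), $G\zeta\le\zeta-\frac12\mathbf 1$. Telescoping gives $\sum_sG^s\mathbf 1\le2\zeta$. The same argument applies to columns.

Let $e_i=T^{-1/2}(f_{it}+\xi_{it})_{t\le T}$. By Hanson–Wright, $\|e_i\|\le C$ for all $i$. Hence $\|Y_i\|\le C$.

**Step 2. Removing one individual.** Fix $j$ and drop it from superscripts. Let $G^0$ be $G$ with row and column $j$ deleted, and put

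$$H=\sum_s(G^0)^s,\qquad Y^0_i=\sum_rH_{ir}e_r .$$

The row and column sums of $H$ are at most $2\kappa$, so $\|Y_i^0\|\le C$. Define $X^0_k$ and $W_0$ from $Y^0$ as in (2), and write

$$\langle x,y\rangle=x'W_0y,\qquad S^0_{ik}=\langle X^0_i,X^0_k\rangle,\qquad S_{ik}=X_i'WX_k .$$

The objects marked $0$ do not depend on any link involving $j$.

For every $x$, we have $\theta\sum_k\langle x,X_k^0\rangle^2=x'(W_0-W_0^2)x\le\langle x,x\rangle\le\|x\|^2$. Using also Cauchy–Schwarz and $|\mathcal C_j|\le m$,

$$p\sum_{k\in\mathcal C_j}\langle x,X_k^0\rangle^2\le\frac{\kappa d}n\langle x,x\rangle,\qquad p\sum_{k\in\mathcal C_j}|\langle x,X^0_k\rangle|\le\frac{\kappa d}{\sqrt n}\langle x,x\rangle^{1/2}. \tag{9}$$

These bounds hold whatever the correlation of the shocks.

We next show that, for some $c_0=c_0(\kappa)>0$,

$$S^0_{kk}\ge c_0\quad\text{for all }k\in\mathcal C_j. \tag{10}$$

Condition on $G^0$ and on all noise except $\xi_k=T^{-1/2}(\xi_{kt})_t$. Let $X^{00}_l$ and $W_{00}$ be obtained by setting $\xi_k=0$. Then $X_l^0=X^{00}_l+\tilde H_{lk}\xi_k$, where $\tilde H_{\cdot k}$ is column $k$ of $H$ demeaned within cells. We have $\sum_l|\tilde H_{lk}|\le4\kappa$ and $\tilde H_{kk}\ge1-2\kappa/d\ge1/2$. On the event $\|\xi_k\|\le C$,

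$$\|W_0-W_{00}\|\le\|W_0^{-1}-W_{00}^{-1}\|\le C\theta .$$

Therefore

$$S^0_{kk}\ge\tfrac14\xi_k'W_{00}\xi_k-C|\xi_k'W_{00}X_k^{00}|-C\theta .$$

By Jensen's inequality, $T^{-1}\operatorname{tr}W_{00}\ge(1+Cn/T)^{-1}\ge c$. So $\xi_k'W_{00}\xi_k$ has mean at least $c/\kappa$. Its deviation from the mean is $O(\sqrt{L/T})$ by Hanson–Wright, and the linear term has the same order. This proves (10).

From now on, condition on $\xi$ and $G^0$. The pairs $(A_{jk},A_{kj})$ remain independent across $k$.

**Step 3. The response to $j$.** Let $u=HG_{\cdot j}$ and $v=e_j+\sum_lG_{jl}Y^0_l$. Then $\|u\|_1\le C$ and $\|v\|\le C$. Solving (1) gives

$$Y_i=Y^0_i+u_iY_j\ \ (i\ne j),\qquad Y_j=\omega v,\qquad \omega=(1-G_{j\cdot}u)^{-1}\in[1,2].$$

Hence $X_i=X^0_i+\tilde u_iY_j$, where $\tilde u$ is $u$ restricted to $\mathcal C_j$ and demeaned within cells. Define

$$g=\sum_{l\in\mathcal C_j}\tilde u_lX^0_l=\sum_{l\in\mathcal C_j}u_lX^0_l,\qquad \gamma_i=\langle X_i^0,g\rangle,\qquad \beta_i=\langle X^0_i,v\rangle .$$

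Note that $\tilde u$ and $\gamma$ depend only on column $j$ of $A$, and $\beta$ only on row $j$. We claim that, for all $i\in\mathcal C_j$,

$$|\tilde u_i-G_{ij}|\le\frac{C\delta}d,\qquad |\gamma_i|\le\frac{C\ell}d. \tag{11}$$

The matrix $H-I=HG^0$ has entries at most $C/d$ and row sums at most $C$. So $u_i-G_{ij}=\sum_r(H-I)_{ir}w_{rj}A_{rj}$ has nonnegative terms at most $C/d^2$ and mean at most $Cp/d$. By Lemma 1(a), it is at most $C\delta/d$. Each cell mean of $G_{\cdot j}$ obeys the same bounds, because cells have at least $d$ members. This gives the first claim.

For the second, $|\gamma_i|\le(\kappa/d)\sum_rA_{rj}x_r$, where $x_r=\sum_{l\in\mathcal C_j}|S^0_{il}|H_{lr}\le C$. By (9), $p\sum_rx_r\le Cd/\sqrt n\le Cd^{-1/2}$. Now apply Lemma 1(c).

**Step 4. An expansion of the observed moments.** Put $\tilde g=g+\|\tilde u\|^2Y_j$. Since $\|\tilde u\|_1\le C$ and $\|\tilde u\|^2\le C/d$, both $g$ and $\tilde g$ have bounded norm, and (11) gives

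$$|\langle X_i^0,\tilde g\rangle|+|\langle g,\tilde g\rangle|+\langle g,g\rangle\le C\ell/d. \tag{12}$$

We have $W^{-1}=W_0^{-1}+\theta(\tilde gY_j'+Y_jg')$, so $W=W_0-\theta W_0(\tilde gY_j'+Y_jg')W$. Thus, for every $x$,

$$x'WX_k=\langle x,X^0_k\rangle+\langle x,Y_j\rangle q_k-\theta\langle x,\tilde g\rangle b_k,\qquad q_k:=\tilde u_k-\theta g'WX_k. \tag{13}$$

Taking $x=g$ gives

$$(1+\theta\langle g,Y_j\rangle)\,q_k=\tilde u_k-\theta\gamma_k+\theta^2\langle g,\tilde g\rangle b_k .$$

The factor on the left is $1+O(\delta)$, and $|b_k|\le C$. By (8), (11) and (12),

$$-\frac{C\delta}d\le q_k\le\frac{C(A_{kj}+\delta)}d,\qquad |q_k|\le2r_k+\frac{C\delta|b_k|}d, \tag{14}$$

where $r_k=|\tilde u_k|+\theta|\gamma_k|$.

Next take $x=X_i^0$ in (13), and use $S_{ik}=X_i^{0\prime}WX_k+\tilde u_ib_k$. This gives

$$S_{ik}=S^0_{ik}+G_{ij}b_k+\omega\beta_iq_k+O(\delta|b_k|/d). \tag{15}$$

Finally, $x=Y_j$ gives

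$$(1+O(\delta))\,b_k=\omega\beta_k+O(|q_k|). \tag{16}$$

**Step 5. Relevance.** Call a source $k$ of $j$ *regular* if

$$|\langle X^0_k,Y_k^0-X^0_k\rangle|\le\frac{c_0}2,\quad \Big|\Big\langle X^0_k,e_j+\sum_{l<k}G_{jl}Y^0_l\Big\rangle\Big|\le\frac\delta d,\quad \Big|\Big\langle X^0_k,\sum_{l>k}G_{jl}Y^0_l\Big\rangle\Big|\le\frac\delta d .$$

We claim that at most $CL$ sources are irregular. Apply Lemma 1(a) to the indicator that each condition fails, using the reverse order for the third. It suffices to show that $p$ times the number of failing $k\in\mathcal C_j$ is $O(1)$.

In the first condition, $Y^0_k-X_k^0$ is one of at most $d^2$ cell means, each of bounded norm. So (9) gives the bound $Cd^3/n\le C$. In the other two, $\sum_lG_{jl}\le C$, so by Cauchy–Schwarz the squared inner product is at most

$$C\Big(\langle X_k^0,e_j\rangle^2+\sum_lG_{jl}\langle X^0_k,Y^0_l\rangle^2\Big).$$

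So (9) gives the bound $(d/\delta)^2\,Cd/n\le C$. This proves the claim.

For a regular source, $\beta_k=w_{jk}\langle X_k^0,Y^0_k\rangle+O(\delta/d)$. By (10), $\langle X_k^0,Y^0_k\rangle\in[c_0/2,C]$. Therefore

$$c/d\le\beta_k\le C/d\quad\text{for every regular source }k. \tag{17}$$

If $k$ is also one-way, then $|q_k|\le C\delta/d$ by (14). So (16) gives $c_1/d\le b_k\le D/d$ for constants $c_1,D>0$ depending only on $\kappa$. This defines $D$. In particular, at most $CL$ one-way sources are inadmissible, and

$$s_j\ge(d/2-CL)\,c_1/d-CL\,D/d\ge c_1/4=:s_0 .$$

This proves part 1.

**Step 6. Random sums of clipped moments.** Let $I_k$ be either $U_{jk}$ or $A_{kj}$, with mean $\pi_k\le p$. We claim that, for every $i\in\mathcal C_j$,

$$\Big|\sum_kI_k\phi(S^0_{ik})\Big|+\tau\sum_kI_k\mathbf 1\{|S^0_{ik}|>\tau/2\}\le\frac{C\delta}d. \tag{18}$$

The vector $S^0_{i\cdot}$ sums to zero on each cell. So Assumption 2, Cauchy–Schwarz and (9) give

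$$\Big|\sum_k\pi_kS^0_{ik}\Big|\le\sqrt{hmp^2}\,\sqrt{C/\theta}\le Cd\sqrt{h/n}\le C\delta/d .$$

This is the only place where $h$ enters. Since $|\phi(x)-x|\le x^2/\tau$, clipping changes this mean by at most $Cd/(n\tau)\le C\tau L$. By Lemma 1(b), the first sum in (18) deviates from its mean by at most $C\sqrt{Ld/n}+C\tau L\le C\tau L$. The second sum has mean at most $Cd/(n\tau^2)\le CL$, so it is at most $CL$ by Lemma 1(a). As $\tau L=\delta/d$, (18) follows.

Now let $k$ be admissible, so that $|G_{ij}b_k|\le\kappa D/d^2\le\tau/2$. For $|y|\le\tau/2$ we have $|\phi(x+y)-\phi(x)-y|\le\tau\mathbf 1\{|x|>\tau/2\}$. Define

$$\Delta_{ik}=\phi(S_{ik})-\phi(S_{ik}-\omega\beta_iq_k).$$

As $\phi$ is nondecreasing and 1-Lipschitz, $\Delta_{ik}$ is zero or has the sign of $\beta_iq_k$, and $|\Delta_{ik}|\le2\min\{|\beta_iq_k|,\tau\}$. By (15),

$$\Phi_{ik}=\phi(S^0_{ik})+G_{ij}b_k+\Delta_{ik}+O\big(\delta/d^2+\tau\mathbf 1\{|S^0_{ik}|>\tau/2\}\big). \tag{19}$$

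**Step 7. Validity.** Sum (19) over the admissible one-way sources $k$. Omitting the inadmissible ones changes the first sum in (18) by at most $CL\tau$. So it remains to bound the terms $\Delta_{ik}$. By (14) and $|\beta_i|\le C$,

$$\sum_{k\in\mathcal K_j}U_{jk}|\Delta_{ik}|\le C\sum_kU_{jk}\min\{r_k,\tau\}+C\delta/d .$$

Condition on column $j$ of $A$. The $r_k$ are then fixed, and the $U_{jk}$ are independent with means at most $p/(1-p)\le2p$. By (9) and (12),

$$p\sum_kr_k\le Cp+\frac{\kappa d}{\sqrt n}\langle g,g\rangle^{1/2}\le Cp+C\sqrt{d\ell/n}\le C\delta/d .$$

Lemma 1(a) now proves part 2.

**Step 8. Followers.** Fix an admissible $k$ and sum (19) over the followers $i$. By (18) and the symmetry of $S^0$,

$$E_{jk}=\sum_iA_{ij}\Delta_{ik}+O(\delta/d).$$

There are three kinds of follower.

*One-way followers.* By (14), they contribute at most $C\sum_iU_{ij}\min\{|\beta_i|/d,\tau\}$ in absolute value. Condition on row $j$ of $A$. The $\beta_i$ are then fixed, and the $U_{ij}$ are independent with means at most $2p$. By (9) and Lemma 1(a), the sum is at most $Cn^{-1/2}+5\tau L\le C\delta/d$.

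*Followers who are irregular sources.* They contribute at most $CL\tau=C\delta/d$ in absolute value.

*Followers who are regular sources.* By (14) and (17), each has $\Delta_{ik}\ge-C\delta/d^2$. If $A_{kj}=0$, then also $\Delta_{ik}\le C\delta/d^2$. There are at most $3\kappa d$ of them.

Since $U_{jk}=1$ implies $A_{kj}=0$, this proves part 3. □

### A2.2 Theorem 1

*Proof.* Work on the event of Proposition 1. Put $z^*_j=1/s_j$ and $a^*_{jk}=U_{jk}/s_j$. Then $a^*$ satisfies (3). By parts 1 and 2,

$$|R_{ij}(a^*)-G_{ij}|\le C\delta/d\le\lambda/2. \tag{20}$$

First, $B=A$ attains the maximum in (4) at $(a^*,z^*)$. Links have $G_{ij}\ge2\lambda$. So, by (20), changing $B$ away from $A$ on an unordered pair lowers the first term by at least $\lambda/2$. It raises the second by at most $2\mu/s_0=\lambda/2$. Hence

$$F(a^*,z^*)=\sum_{i,j}A_{ij}(R_{ij}(a^*)-\lambda).$$

Now take any feasible $(a,z)$, and let $\varepsilon_j=\sum_k|a_{jk}-z_jU_{jk}|$. Choosing $B=A$ in (4) gives

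$$F(a,z)-F(a^*,z^*)\ge\mu\sum_j\varepsilon_j+\sum_j\sum_{k\in\mathcal K_j}(a_{jk}-a^*_{jk})\sum_iA_{ij}\Phi^j_{ik}.$$

Both $a$ and $a^*$ satisfy the normalisation in (3), so we may replace the innermost sum by $E_{jk}$. If $U_{jk}=1$, then $|E_{jk}|\le C\delta/d$. If $U_{jk}=0$, then $a_{jk}-a^*_{jk}\ge0$ and $E_{jk}\ge-C\delta/d$. Therefore

$$F(a,z)-F(a^*,z^*)\ge\sum_j\Big(\mu\varepsilon_j-\frac{C\delta}d\|a_{j\cdot}-a^*_{j\cdot}\|_1\Big).$$

The normalisation also gives

$$|z_js_j-1|=\Big|\sum_{k\in\mathcal K_j}(z_jU_{jk}-a_{jk})b^j_k\Big|\le D\varepsilon_j/d .$$

So $|z_j-z_j^*|\le D\varepsilon_j/(s_0d)$, and

$$\|a_{j\cdot}-a^*_{j\cdot}\|_1\le\varepsilon_j+3\kappa d\,|z_j-z_j^*|\le C\varepsilon_j .$$

Since $\mu=s_0/(8\kappa d)$, for small $\delta_0$ we obtain

$$F(a,z)-F(a^*,z^*)\ge\frac\mu2\sum_j\varepsilon_j .$$

The right-hand side vanishes only at $(a^*,z^*)$, which is therefore the unique minimiser. Now (20) gives $\hat A=A$ and the entrywise bound.

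By the degree bound, the absolute row and column sums of $\hat G-G$ are at most $C\delta$. Those of $(I-G)^{-1}$ are at most $2\kappa$. A Neumann series gives the last claim. □

### A2.3 Theorem 2

*Proof.* Constants are now absolute. "With high probability" means with probability tending to one as $K\to\infty$, uniformly in the other parameters.

Split the individuals into villages $V$ of nearly equal size, with $m/3\le|V|-1\le m$. Let $\mathcal C_j$ be the rest of $j$'s village, forming a single cell. Set every intensity to $w=1/(16d)$.

In the *baseline law*, all links within $V$ are independent with probability $\pi=2d/(|V|-1)$. Assumptions 1 and 3 hold. They continue to hold if each probability changes by at most $\pi/4$. With high probability, all degrees are at most $3d$. In that case $\|G\|\le1/4$, also after one link is added or reversed.

We study two auxiliary experiments with $T_0$ periods. In experiment $\mathsf P$, the network has the baseline law, $f=0$, and $\xi$ is standard normal.

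**Step 1. Direction.** *There is $c_1>0$ such that, if $T_0\le c_1d^3L$, every procedure recovers $A$ with probability at most $1/4$ under $\mathsf P$.*

Reverse a uniformly chosen one-way link of $A$, and reveal the resulting network $A^\dagger$ to the researcher. Reversal preserves both the probability of a network and its number $M$ of one-way links. So $A^\dagger$ has the baseline law and, given $A^\dagger$, the network $A$ is uniform over the $M$ reversals of $A^\dagger$. With high probability, $M\ge N$ and $A^\dagger$ has degrees at most $3d$.

The precision matrix of outcomes is $I-G-G'+G'G$. A reversal leaves $G+G'$ unchanged. It alters one entry in each of two rows of $G$, and so alters $O(d)$ entries of $G'G$ by $O(w^2)$ each. The divergence of each candidate from $A^\dagger$ is therefore at most $CT_0dw^4\le CT_0/d^3$. Fano's inequality gives the claim. This also proves the last sentence of the theorem.

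**Step 2. Homophily imitates a link.** We define experiment $\mathsf Q$. Draw $A$ from the baseline law. Independently, draw $J$ uniformly from $V\setminus\{1\}$, where $V$ is the village of individual 1. Define $\psi\in\mathbb R^N$ by

$$\psi_1=0,\qquad\psi_J=w,\qquad\psi_k=w^2A_{Jk}\quad(k\ne1,J).$$

In each period, draw independent $f^\circ_t,\xi_t\sim N(0,I/2)$, and set $f_t=f_t^\circ+2\psi f^\circ_{1t}$.

*There is $c_2>0$ such that, if $m\ge d^2$ and $T_0\le c_2d^4$, no procedure recovers $A$ with probability at least $2/3$ under both $\mathsf P$ and $\mathsf Q$.*

Let $A^+$ be $A$ with $A_{1J}$ set to one. Let $\mathsf P^+$ be the law of $(A,J,y)$ when outcomes are generated by $G^+=wA^+$ with standard normal shocks. Relative to the baseline law, the law of $A^+$ has density equal to the in-degree of individual 1 divided by $2d$. So these two laws are within $d^{-1/2}$ in total variation.

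A procedure that succeeds with probability $2/3$ under $\mathsf P$ thus returns $A^+$ with probability at least $2/3-d^{-1/2}$ under $\mathsf P^+$. Since $A^+=A$ with probability $\pi\le6/K$,

$$\mathsf P^+(\hat A=A)\le1/3+d^{-1/2}+6/K .$$

It suffices to show that $\mathsf P^+$ and $\mathsf Q$ are within $1/10$ in total variation.

Condition on $(A,J)$, with $A_{1J}=0$ and all degrees at most $3d$. Let $\iota$ be the first unit vector, and let $\chi'$ be $w$ times row $J$ of $(I-G^+)^{-1}$. The vectors $(I-G)y_t$ are independent and centred normal. Their covariance matrix is

$$I+\psi\iota'+\iota\psi'+2\psi\psi'\ \text{ under }\mathsf Q,\qquad I+\chi\iota'+\iota\chi'+\|\chi\|^2\iota\iota'\ \text{ under }\mathsf P^+ .$$

Both $\|\psi\|$ and $\|\chi\|$ are $O(1/d)$. Expanding $(I-G^+)^{-1}=I+G^++(G^+)^2(I-G^+)^{-1}$ gives

$$\|\chi-\psi\|\le Cd^{-2}+Cd^{-1}\|(G^2)_{J\cdot}\|.$$

Each entry of row $J$ of $A^2$ within $V$ is binomial with at most $|V|$ trials and success probability $\pi^2$. So

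$$E\|(G^2)_{J\cdot}\|^2\le w^4\big(|V|^2\pi^2+|V|^3\pi^4\big)\le C(d^{-2}+m^{-1})\le Cd^{-2}.$$

The expected conditional divergence on the stated event is therefore at most $CT_0/d^4$. That event has high probability, so Pinsker's inequality proves the claim.

**Step 3. Experiment $\mathsf Q$ lies in the model.** Let $h_0=\min\{h,1/L\}$.

*There is $c_3>0$ such that, if $KL\le T_0\le c_3h_0d^4$, then with probability at least $0.98$ the law of $(A,\xi)$ given $(f,J)$ satisfies Assumptions 1–4.*

Let $f_k\in\mathbb R^{T_0}$ be the series of individual $k$, and put $\nu=2w^2f_1$. Given $(A,J,f_1)$, the other series are independent. The law of $f_J$ does not depend on $A$, and $f_k\sim N(A_{Jk}\nu,I/2)$ for $k\ne1,J$.

By Bayes' rule, the links remain independent given $(f,J)$. Their probabilities are unchanged, except that for $k\in V\setminus\{1,J\}$ the log-odds of $A_{Jk}$ shift by

$$\Lambda_k=2\nu'f_k-\|\nu\|^2 .$$

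With high probability, $\|\nu\|^2\le4w^4T_0\le c_3h_0$, and every series of $f$ has mean square at most $\kappa$. Given $(A,J,f_1)$, each $\Lambda_k$ is normal with mean $\pm\|\nu\|^2$ and variance $2\|\nu\|^2$. For small $c_3$, a union bound and Markov's inequality show that, with total probability at least $0.98$, we also have

$$\max_k|\Lambda_k|\le\tfrac1{10},\qquad \sum_k\Lambda_k^2\le Cc_3hm .$$

Then $|\eta_{Jk}-\pi|\le2\pi|\Lambda_k|\le\pi/4$, so Assumptions 1 and 3 hold. Each vector in Assumption 2 is within squared distance

$$\sum_k(\eta_{Jk}-\pi)^2\le Cc_3hm\pi^2\le hmp^2$$

of a constant vector. This proves the claim.

**Step 4. Correlated shocks imitate sampling error.** Suppose that some estimator, given $T$ periods, succeeds with probability above $3/4$ under every process in the model. Put $T_0=T$ if $T\le m$, and $T_0=100m$ otherwise. We construct a procedure for $T_0$ periods that succeeds with probability at least $2/3$ under $\mathsf P$, and also under $\mathsf Q$ whenever Step 3 applies.

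If $T\le m$, use the estimator itself. If $T>m$, compute the sample second-moment matrix of the $T_0$ observations, and set its entries between villages to zero. Call the result $\hat\Sigma$. Draw $T$ new observations from $N(0,\hat\Sigma)$ and pass them to the estimator.

Since $G$ is block diagonal,

$$\hat\Sigma=(I-G)^{-1}\,\Omega\,(I-G')^{-1},$$

where $\Omega$ is formed in the same way from the auxiliary shocks. Given $(A,J)$ with degrees at most $3d$, these shocks are normal, with covariance $I+O(1/d)$ in spectral norm. The bound for Gaussian matrices, with $s=\sqrt{T_0}/10$ and a union over villages, shows that all eigenvalues of $\Omega$ lie in $[1/2,2]$ with high probability.

Condition on the auxiliary $f$, $\xi$ and $J$. Then $\Omega$ is fixed, and $A$ has either the baseline law or the law in Step 3. The new observations follow (1) with $N(0,\Omega)$ shocks that are independent of $A$. Split these shocks into independent parts

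$$\xi^{\rm new}_t\sim N(0,I/2),\qquad f^{\rm new}_t\sim N(0,\Omega-I/2).$$

Since $T>m\ge KL$, the array $f^{\rm new}$ satisfies Assumption 4 with high probability. Conditioning on it gives a process in the model. So the procedure succeeds with probability at least $0.97\times3/4>2/3$.

This procedure uses only $\hat\Sigma$, which is the population covariance of the new observations. The bound on $m$ therefore also applies to a researcher who knows the population covariance exactly.

**Step 5. Conclusion.** Take $c=\min\{c_1,c_2,c_3\}/200$. By (7),

$$T_0\le100c\,(d^3L+h_0d^4).$$

If $T_0\le c_1d^3L$, Step 4 contradicts Step 1. Otherwise $T_0\le200c\,h_0d^4$. In that case, for large $K$, we also have $T_0\ge KL$ and $m\ge T_0/100\ge d^2$. So Step 3 applies, and Step 4 contradicts Step 2. □

### A2.4 Corollary 1

*Proof.* Take $\delta=\delta_0$. For large $K'$, the first two conditions in (6) hold. For the third, suppose first that $d\ge N^{\alpha/5}$. Then $\ell\le5/\alpha$, and the condition holds for large $K'$. If instead $d<N^{\alpha/5}$, then

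$$n\ell/\delta_0\le Cd^4L\le CN^{4\alpha/5}L\le N^\alpha\le m$$

once $N$ is large, which $N\ge d\ge K'L$ ensures. So Theorem 1 applies.

Optimality follows from Theorem 2, because $\min\{h,1/L\}$ equals $h$ when $h\le1/L$ and is always at least $h/L$. □
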